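\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{PRIMO Beyond Least Squares:\\ Public Outcomes Do Not Help Efficient Median Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private regression in multiple outcomes (PRIMO), $l$ regressions share one $n\times d$ matrix of sensitive features. For least squares, making the outcomes public lets a polynomial-time algorithm remove the dependence of the error on $l$. We show that this fails for median, quantile and Huber regression. Assume that learning parity with noise is subexponentially hard and that $d$ is at least polylogarithmic in $n$. Then the optimal excess risk of a polynomial-time algorithm that protects only the features is, up to logarithmic factors,
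\[
\min\Big\{1,\ \frac{\sqrt{ld}}{n\eps},\ \frac{(l+d)^{1/4}}{\sqrt{n\eps}}\Big\}.
\]
We attain this rate efficiently while protecting the outcomes as well, so in the worst case nothing is gained by publishing them. The obstacle is computational, since risk $\tilde O(d^{1/4}/\sqrt{n\eps})$ is known to be achievable in exponential time. The lower bound extends, for infinitely many $n$, to every regression loss that is not infinitely differentiable, and it fails for every loss that is.
\end{abstract}

\section{Introduction}
A biobank genotypes its participants once and then regresses thousands of traits on the same genotypes. Neel~\cite{neel} formalized the privacy problem this creates as \emph{Private Regression in Multiple Outcomes} (PRIMO). Fitting $l$ private regressions separately multiplies the error by $\sqrt l$. Neel showed that when the outcomes are public, a projection step gives least squares fits whose error does not grow with $l$. The algorithm runs in polynomial time.

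Traits such as income or biomarker levels often have outliers, and analysts then replace the square with the absolute, quantile or Huber loss. Two facts bear on this situation.
\begin{itemize}
\item[\textbf{Fact 1.}] Public outcomes remain valuable in principle. For any convex Lipschitz loss, private multiplicative weights achieves error polylogarithmic in $l$ \cite{ullman15,ghazi}. Its running time is exponential in the number of features.
\item[\textbf{Fact 2.}] The efficient algorithm uses a special property of the square: the outcomes interact with the features only through the linear statistic $X^TY$.
\end{itemize}
Exponential time is known to be needed for \emph{some} convex minimization queries, because a query may contain a decryption circuit \cite{ullman13,ullman15}. A median regression has no evident room for such a circuit. Its loss is fixed, it is a linear program, and the analyst supplies only a column of numbers. This leads to our question:
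\begin{center}
\textbf{For which losses can a polynomial-time algorithm profit from the outcomes being public?}
\end{center}

\section{Preliminaries}
The design $X\in\R^{n\times d}$ has rows $x_i$ with $\|x_i\|\le1$, where $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. The outcome matrix is $Y\in[-M,M]^{n\times l}$ for a constant $M\ge1$. The parameter set $\W$ is the unit ball of $\R^d$.

A \emph{regression loss} is a convex $1$-Lipschitz function $\phi:\R\to\R$ with
\[
\kappa:=\min\{\phi(1),\phi(-1)\}-\phi(0)>0 .
\]
We write $\phi'$ for its right derivative. Examples are the absolute loss $|z|$, the quantile losses $\frac12|z|+(q-\frac12)z$ for $0<q<1$, and the Huber loss with threshold $z_0$, which has $\phi'(z)=\max\{-1,\min\{1,z/z_0\}\}$. Only the values on $[-M-1,M+1]$ matter, so a rescaled square is also an example.

\begin{definition}[PRIMO with loss $\phi$]
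Let $f_j(w)=\frac1n\sum_{i}\phi(\ip{w}{x_i}-y_{ij})$. A mechanism $\M$ outputs $\hat W=(\hat w_1,\dots,\hat w_l)\in\W^l$. Its \emph{risk} is
\[
\alpha(\M)=\sup_{X,Y}\ \frac1l\sum_{j=1}^l\E\Big[f_j(\hat w_j)-\min_{w\in\W}f_j(w)\Big].
\]
\end{definition}
This is the in-expectation form of the definition in~\cite{neel}. An error bound $\alpha$ that holds with probability $1-\beta$ gives risk at most $\alpha+2\beta$.

\begin{definition}[\cite{dr,neel}]
$\M$ is $(\eps,\delta)$-DP if $\Pr[\M(X,Y)\in O]\le e^\eps\Pr[\M(X',Y')\in O]+\delta$ for all events $O$ and all adjacent inputs. Under \emph{full DP}, adjacent inputs differ in one individual's features and outcomes. Under \emph{feature DP}, they differ in one row of $X$ and have $Y=Y'$.
\end{definition}
Throughout, $0<\eps\le1$, $\delta=n^{-2}$ and $N=n\eps$. The notation $\tilde O$ hides factors polylogarithmic in $n,d,l$.

\begin{lemma}[Gaussian mechanism \cite{dr}]\label{lem:gauss}
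Let $c_{\eps,\delta}=\sqrt{2\ln(2/\delta)}/\eps$. Adding independent $\mathcal N(0,c_{\eps,\delta}^2\Delta^2)$ noise to each coordinate of a statistic with $\ell_2$-sensitivity $\Delta$ is $(\eps,\delta)$-DP.
\end{lemma}

In our lower bounds, a mechanism of \emph{size} $T$ is a randomized Boolean circuit with $T$ gates. It need only handle inputs whose entries are multiples of $2^{-\lceil\log_2(2nd)\rceil}$. We describe hard instances over the reals and round them toward zero before passing them to the mechanism. Rounding preserves adjacency and the norm bounds, and moves each residual by at most $1/n$.

\begin{definition}[Learning parity with noise \cite{bfkl}]
Let $s\in\{\pm1\}^r$ be uniform. An LPN sample is $(a,\ \zeta\prod_{t\in a}s_t)$, where $a\subseteq[r]$ is uniform and $\zeta$ is an independent sign with $\Pr[\zeta=-1]=1/4$. We say $\mathrm{LPN}_r$ is \emph{$T$-hard} if no circuit of size $T$ distinguishes samples with a common $s$ from independent uniform pairs with advantage $1/T$. The \emph{subexponential LPN assumption} is that, for some $\nu>0$, $\mathrm{LPN}_r$ is $2^{r^\nu}$-hard for all large $r$.
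\end{definition}
For comparison, the attack of \cite{bkw} takes time $2^{O(r/\log r)}$.

\subsection{Private Regression with a Convex Loss}\label{sec:known}
Noisy gradient descent solves one $1$-Lipschitz convex problem over $\W$ with expected excess risk $\tilde O(\sqrt d/N)$ \cite{bst}. By composition, a polynomial-time full-DP mechanism therefore achieves
\begin{equation}\label{eq:comp}
\alpha=\tilde O(\sqrt{ld}/N).
\end{equation}
Dimension-free bounds are known for a single generalized linear model, but they allow outputs outside $\W$ \cite{jt,sstt,arora}.

The best bound we know for large $l$ is due to Ghazi et al.~\cite{ghazi}, building on \cite{ullman15}. If the private part of a record takes $k$ values, they solve $l$ such problems with expected excess risk $\tilde O((\log k)^{1/4}/\sqrt N)$. Their algorithm stores a distribution over all $k$ values for each individual. Discretizing the features gives $\log k=\tilde O(d)$, and hence an exponential-time feature-DP mechanism with
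\begin{equation}\label{eq:pmw}
\alpha=\tilde O(d^{1/4}/\sqrt N).
\end{equation}
For least squares, \cite{neel} obtains this rate in polynomial time. Appendix~\ref{app:related} discusses earlier hardness results.

\section{Results}
We determine the polynomial-time rate, up to logarithms, in all of $n,d,l$ and $\eps$. Put
\[
R=\min\Big\{1,\ \frac{\sqrt{ld}}{N},\ \frac{(l+d)^{1/4}}{\sqrt N}\Big\}.
\]

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every regression loss, a polynomial-time \emph{full-DP} mechanism has risk $\tilde O(R)$.
\item[(b)] Assume subexponential LPN. Let $\phi$ be the absolute loss, a quantile loss, or a Huber loss with threshold at most $M-1$. There is a constant $K$ such that the following holds for every constant $C_0$ and all large $n$. If $\log^Kn\le d\le n^{C_0}$ and $l\le n^{C_0}$, then every \emph{feature-DP} mechanism of size $n^{C_0}$ has risk at least $R/\log^Kn$.
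\item[(c)] Let $\phi$ be any regression loss that is not $C^\infty$ in any neighborhood of some point $z_0$ with $|z_0|\le M-1$. Under the same assumption, the conclusion of (b) holds for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Loss & Privacy & Time & Risk, up to logarithms & Source\\
\midrule
square & feature & polynomial & $O(d^{1/4}/\sqrt N)$ & \cite{neel}\\
any regression loss & feature & exponential & $O(d^{1/4}/\sqrt N)$ & \cite{ghazi}\\
any regression loss & full & polynomial & $O(R)$ & Theorem~\ref{thm:main}(a)\\
absolute, quantile, Huber & feature & polynomial & $\Omega(R)$, assuming LPN & Theorem~\ref{thm:main}(b)\\
\bottomrule
\end{tabular}
\caption{The last two rows match, although the upper bound protects the outcomes and the lower bound lets them be public.}
\end{table}

The computational gap opens once $l$ exceeds both $d$ and $N/\sqrt d$. The second of these is the threshold at which projection begins to help in \cite{neel}. For example, take $\eps=1$, $l=n^2$ and $d=\lceil\log^Kn\rceil$. Median regression then has risk $\tilde O(n^{-1/2})$ by \eqref{eq:pmw}, while every polynomial-time mechanism has risk at least $1/\log^Kn$.

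The smoothness condition in (c) cannot be weakened. Since $R=1$ when $l=n^2$, the next proposition shows that the conclusion fails for every $C^\infty$ loss. Its proof, in Appendix~\ref{app:smooth}, is an application of the technique of \cite{zmw}.

\begin{proposition}\label{prop:smooth}
Let $\phi$ be $C^\infty$ on $[-M-1,M+1]$, fix $\eps$, and let $d\le\sqrt n$. A polynomial-time feature-DP mechanism has risk $o(\log^{-K}n)$ for every $K$, uniformly in $l$.
\end{proposition}

Section~\ref{sec:upper} gives the algorithm. It perturbs regularized minimizers, which gives good predictions but vectors of large norm. It then returns them to $\W$ by projecting in the norm of a single private covariance matrix.

Section~\ref{sec:lower} gives the lower bounds. Following Ullman~\cite{ullman13}, we hide a fingerprinting code under encryption. Here an individual's features are the key and their outcomes are the ciphertexts. The new step is to make an ordinary regression do the decryption. A non-smooth loss correlates weakly with the parity of the features that a coefficient vector selects. We add ``mirror'' rows that make a prescribed coefficient vector optimal when the plaintexts are unbiased. Biased plaintexts then lower the optimal loss, and any solution that realizes this gain reveals the bias.

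\section{Full DP: The \texttt{PerturbProj} Algorithm}\label{sec:upper}
Gaussian noise of variance $\sigma^2$ per coordinate changes a prediction by only about $\sigma$ \cite{jt}. Its norm, however, is about $\sigma\sqrt d$, so Euclidean projection onto $\W$ can shrink the signal away. We instead project in a norm that measures predictions. As in the \texttt{ReuseCov} algorithm of \cite{neel}, one noisy covariance matrix serves all outcomes.

\begin{algorithm}[h]
\caption{\texttt{PerturbProj}. Input: $X,Y,\eps,\delta$. Let $c=c_{\eps/2,\delta/2}$ and $\lambda=(c\sqrt l/n)^{1/2}$.}\label{alg}
\begin{algorithmic}[1]
\State Let $\tilde\Sigma=\frac1nX^TX+E$, where $E$ is symmetric with independent $\mathcal N(0,4c^2/n^2)$ entries on and above the diagonal.
\State Let $\hat\Sigma=(\tilde\Sigma-tI)_+$, the positive part, for the least $t\ge0$ with $\tr\hat\Sigma\le1$.
\For{$j=1,\dots,l$}
\State $w_j^\lambda=\argmin_{w\in\W}f_j(w)+\frac\lambda2\|w\|^2$
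\State $\tilde w_j=w_j^\lambda+\mathcal N(0,4\lambda^2I_d)$
\State $\hat w_j\in\argmin_{w\in\W}\|w-\tilde w_j\|_{\hat\Sigma}$ \Comment{$\|v\|_A^2=v^TAv$}
\EndFor
\State Return $(\hat w_1,\dots,\hat w_l)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} satisfies $(\eps,\delta)$ full DP, and for every $j$,
\[
\E f_j(\hat w_j)-\min_\W f_j=O\Big(\frac{((l+d)\log(2/\delta))^{1/4}}{\sqrt{n\eps}}\Big).
\]
\end{theorem}
\begin{proof}
Let $\Sigma=\frac1nX^TX$. It has Frobenius sensitivity at most $2/n$. Changing one individual adds a $(2/n)$-Lipschitz function to the $\lambda$-strongly convex objective in Line 4, which moves $w_j^\lambda$ by at most $2/(\lambda n)$, as in \cite{cms}. The $l$ minimizers together have sensitivity $2\sqrt l/(\lambda n)=2\lambda/c$. Privacy follows from Lemma~\ref{lem:gauss}, composition and post-processing.

By Weyl's inequality, $\tr(\tilde\Sigma-\|E\|I)_+\le\tr\Sigma\le1$. Hence $t\le\|E\|$, and
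\[
\hat\Sigma\succeq\tilde\Sigma-tI\succeq\Sigma-2\|E\|I .
\]
The point $\hat\Sigma^{1/2}\hat w_j$ is the Euclidean projection of $\hat\Sigma^{1/2}\tilde w_j$ onto the convex set $\hat\Sigma^{1/2}\W$, which contains $\hat\Sigma^{1/2}w^\lambda_j$. So $\|\hat w_j-w_j^\lambda\|_{\hat\Sigma}\le\|\tilde w_j-w_j^\lambda\|_{\hat\Sigma}$. Since also $\|\hat w_j-w_j^\lambda\|\le2$,
\[
\E\|\hat w_j-w_j^\lambda\|_\Sigma^2\le4\lambda^2\,\E\tr\hat\Sigma+8\,\E\|E\|=O\big(c(\sqrt l+\sqrt d)/n\big).
\]
Here we used the standard bound $\E\|E\|=O(c\sqrt d/n)$. Finally, $f_j(\hat w_j)-f_j(w_j^\lambda)\le\|\hat w_j-w_j^\lambda\|_\Sigma$ by the Lipschitz property and Cauchy--Schwarz, and $f_j(w^\lambda_j)\le\min_\W f_j+\lambda/2$.
\end{proof}

Lines 4 and 6 are convex programs. Solving Line 4 only to distance $1/(\lambda n)$ at most doubles the sensitivity, so the algorithm runs in polynomial time whenever $\phi$ can be evaluated. Theorem~\ref{thm:main}(a) follows by using whichever of Algorithm~\ref{alg}, the baseline \eqref{eq:comp} and the output $0$ has the best bound.

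\section{Feature DP: Matching Lower Bounds}\label{sec:lower}
We use one construction for $l>d$ and another for $l\le d$. Only the first needs a computational assumption. Both rest on the following form of the fingerprinting method \cite{buv,dssuv}.

\subsection{A Tracing Lemma}
A \emph{$(g,m,J)$-instance} is a random dataset of the following form.
\begin{itemize}
\item A matrix $P\in[-1,1]^{g\times J}$, with rows $P_k$, has independent uniform entries.
\item There are $g$ groups of $m$ \emph{marked} rows. A marked row $i$ in group $k$ has a codeword $b_i\in\{\pm1\}^J$ with mean $P_k$. All codeword entries are independent given $P$.
\item The dataset is generated from the codewords $b$, side information $a$ independent of $(P,b)$, and fresh randomness.
\item A fixed set of $n_0\le n$ \emph{active} rows contains the marked rows. Active rows are independent given $(P,a)$. All other rows have zero features and zero outcomes.
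\end{itemize}
Let $L_j(w)$ be the conditional expectation, given $(P,a)$, of the average loss of $w$ on outcome $j$ over the active rows. For a mechanism with output $\hat W$, put
\[
\Exc=\frac1l\sum_j\E\big[L_j(\hat w_j)-\min_\W L_j\big].
\]
A \emph{decoder} is a randomized map from $(\hat W,a)$ to a matrix $F\in\R^{g\times J}$ with $\|F\|_F\le2$. The \emph{score} of a marked row $i$ in group $k$ is $Z_i=\ip{F_k}{b_i-P_k}$. Let $F'$ and $Z_i'$ be the same quantities when the mechanism is run with $x_i$ replaced by $0$ and $Y$ unchanged.

\begin{lemma}\label{lem:trace}
Let $\M$ be feature-DP and $0<\eta\le1$. Suppose an instance and a decoder satisfy
\begin{align}
&\E\ip FP\ge\sqrt{gJ}\,(\eta-\sqrt g\,\Exc),\tag{Signal}\\
&\E Z_i'\le\frac{\sqrt J}{n^2}\quad\text{and}\quad\E\big[|Z_i'|-\|F_k'\|\big]\le\frac{\sqrt J}{n^2}\quad\text{for each marked row $i$ and its group $k$.}\tag{Hiding}
\end{align}
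If $256/\eta^2\le m\le\eta\sqrt J/(24\eps)$, then $\alpha(\M)\ge\eta m\sqrt g/(4n)$.
\end{lemma}
\begin{proof}
Under the uniform prior, $\E[P_{kt}\mid b]=\frac1{m+2}\sum_ib_{it}$, where the sum is over the marked rows of group $k$. Thus $\E[\sum_i(b_{it}-P_{kt})\mid b]=2\E[P_{kt}\mid b]$. Given $b$, the matrix $F$ is independent of $P$. Summing over all marked rows therefore gives
\begin{equation}\label{eq:fp}
\sum_i\E Z_i=2\,\E\ip FP .
\end{equation}

Once the instance and the decoder's coins are fixed, $Z_i$ and $\|F_k\|$ are functions of the output, bounded in absolute value by $4\sqrt J$ and $2$. Lemma~\ref{lem:dp} in the Appendix gives $\E\|F'_k\|\le e\,\E\|F_k\|+2\delta$. With (Hiding), it also gives
\[
\E Z_i\le\E Z_i'+2\eps\,\E|Z_i'|+8\delta\sqrt J\le2e\eps\,\E\|F_k\|+15\sqrt J/n^2 .
\]
We sum over the $gm\le n$ marked rows and use $\sum_k\|F_k\|\le2\sqrt g$. By \eqref{eq:fp}, $\E\ip FP\le6\eps m\sqrt g+8\sqrt J/n$. Now (Signal) yields
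\[
\eta-\sqrt g\,\Exc\le6\eps m/\sqrt J+8/n\le\eta/2 .
\]

Inactive rows add a constant to $f_j$. So the expected empirical excess on the active rows, averaged over $j$, is at most $n\alpha(\M)/n_0+2/n$, where $2/n$ accounts for rounding. Lemma~\ref{lem:uc}, applied conditionally on $(P,a)$, and the bounds $gm\le n_0\le n$ give
\[
\Exc\le\frac{n\,\alpha(\M)}{gm}+\frac4{\sqrt{gm}}.
\]
Hence $\eta/2\le\sqrt g\,\Exc\le n\alpha(\M)/(m\sqrt g)+\eta/4$.
\end{proof}

Each construction allows up to some number $g_0$ of groups. We set
\begin{equation}\label{eq:params}
m=\Big\lfloor\min\Big\{\frac n2,\frac{\eta\sqrt J}{24\eps}\Big\}\Big\rfloor,\qquad g=\min\Big\{g_0,\Big\lfloor\frac n{2m}\Big\rfloor\Big\}.
\end{equation}
The condition on $m$ holds if $n\ge C\eta^{-2}$ and $J\ge C\eta^{-6}$ for a large constant $C$. We have $m/n=\Omega(\eta\min\{1,\sqrt J/N\})$ and $m\sqrt g/n=\Omega(\min\{\sqrt{g_0}\,m/n,\sqrt{m/n}\})$. The conclusion of the lemma becomes
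\begin{equation}\label{eq:generic}
\alpha(\M)=\Omega\Big(\eta^2\min\Big\{1,\frac{\sqrt{g_0J}}N,\frac{J^{1/4}}{\sqrt N}\Big\}\Big).
\end{equation}

\subsection{Large $l$: Outcomes as Ciphertexts}
The next definition measures how well the slope of the loss correlates with a parity of $r$ bits.

\begin{definition}\label{def:wit}
Let $\xi_1,\dots,\xi_r$ be independent uniform signs with sum $S$. An \emph{$(r,\gamma)$-witness} for $\phi$ consists of a step $0<h\le\frac1{8r}$, an interval $I\subseteq[-M+\frac14,M-\frac14]$ of length $0<\tau\le1$, and a measurable $\theta:I\to[-1,1]$ with $\int_I\theta=0$, such that $A^2\ge\gamma\tau$. Here
\[
A=\int_I\theta(t)\,G(t)\,dt,\qquad G(t)=\E\big[\xi_1\cdots\xi_r\;\phi'(hS-t)\big].
\]
\end{definition}
The function $G$ is a normalized $r$-th finite difference of $\phi'$. For the square loss it vanishes on $I$ once $r\ge2$. Note that $|A|\le\tau\le1$, so $\gamma\le1$.

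\begin{theorem}\label{thm:large}
There is a constant $C=C(M)$ with the following property. Let $\phi$ have an $(r,\gamma)$-witness, and let $d\ge4r$, $n\ge C\gamma^{-2}$ and $l\ge C\gamma^{-6}$. If $T\ge ndl$ and $\mathrm{LPN}_r$ is $T^C$-hard, then every feature-DP mechanism of size $T$ has risk
\[
\Omega\Big(\gamma^2\min\Big\{1,\frac{\sqrt{ld}}N,\frac{l^{1/4}}{\sqrt N}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Take $J=l$, $g_0=d-2r$ and $\eta=\gamma/384$, and define $m,g$ by \eqref{eq:params}. By \eqref{eq:generic}, it suffices to give an instance and a decoder that satisfy (Signal) and (Hiding).

\medskip\noindent\textbf{Features.} Each group has $m$ marked rows and $m$ \emph{mirror} rows, so $n_0=2gm$. Every active row of group $k$ draws its own uniform $s,s'\in\{\pm1\}^r$ and $\xi_0\in\{\pm1\}$. Its feature vector is
\[
x=\Big(\frac{s}{2\sqrt r},\ \frac{s'}{2\sqrt r},\ \frac{\xi_0}2e_k\Big)\in\R^r\times\R^r\times\R^{d-2r},\qquad\|x\|^2=\tfrac34 .
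\]
For $a\subseteq[r]$, define
\[
w_a=2h\sqrt r\,(\mathbf 1_a,\mathbf 1_{[r]\setminus a},0),\qquad\chi_a(s,s')=\prod_{t\in a}s_t\prod_{t\notin a}s'_t .
\]
Then $\|w_a\|=2hr\le\frac14$. For every $a$, the pair $(\ip{w_a}x,\chi_a)$ has the law of $(hS,\xi_1\cdots\xi_r)$.

\medskip\noindent\textbf{Outcomes.} The side information consists of independent uniform sets $a_1,\dots,a_l\subseteq[r]$.
\begin{itemize}
\item A marked row $i$ forms the ciphertext $c_{ij}=b_{ij}\,\zeta_{ij}\,\xi_0\,\chi_{a_j}(s,s')$, using its own $s,s',\xi_0$ and fresh LPN noise $\zeta_{ij}$. It draws $y_{ij}$ from the density $(1+c_{ij}\theta)/\tau$ on $I$.
\item A mirror row $i$ has $y_{ij}=2\ip{w_{a_j}}{x_i}+t_{ij}$, with $t_{ij}$ uniform on $I$.
\end{itemize}
All outcomes lie in $[-M,M]$, because $|\ip{w_a}x|\le\frac18$.

\medskip\noindent\textbf{The population loss.} Fix $j$ and write $a=a_j$. Define the $1$-Lipschitz functions
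\[
\bar\phi(u)=\frac1\tau\int_I\phi(u-t)\,dt,\qquad\Theta(u)=\frac1\tau\int_I\theta(t)\phi(u-t)\,dt .
\]
Given $x$ and $c_{ij}$, a marked row has expected loss $\bar\phi(\ip wx)+c_{ij}\Theta(\ip wx)$. Given $x$, $P$ and $a$, the mean of $c_{ij}$ is $\frac12P_{kj}\xi_0\chi_a$. A mirror row has expected loss $\bar\phi(\ip{w-2w_a}x)$ given $x$.

Write $w=(w^\circ,v)$ with $w^\circ\in\R^{2r}$, and put $u=\ip{w^\circ}{(s,s')}/(2\sqrt r)$. Let $\Phi(w)=\E\bar\phi(\ip wx)$, where $x$ is drawn from a uniformly random group. Averaging over the active rows gives
\begin{equation}\label{eq:split}
L_j(w)=L^0(w)+\frac1g\sum_{k=1}^gP_{kj}D_k(w),
\end{equation}
where
\[
L^0(w)=\frac{\Phi(w)+\Phi(w-2w_a)}2,\qquad D_k(w)=\frac18\,\E_{s,s'}\Big[\chi_a(s,s')\big(\Theta(u+\tfrac{v_k}2)-\Theta(u-\tfrac{v_k}2)\big)\Big].
\]
The law of $x$ is symmetric, so $\Phi$ is even as well as convex. Therefore
\begin{equation}\label{eq:mirror}
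L^0(w)=\frac{\Phi(w)+\Phi(2w_a-w)}2\ge\Phi(w_a)=L^0(w_a)\qquad\text{for all }w.
\end{equation}
This inequality is the purpose of the mirror rows.

\medskip\noindent\textbf{The bias lowers the optimum.} At points $w=w_a+(0,v)$ we have $L_j(w)=\frac1g\sum_k\psi_k(v_k)$, where $\psi_k$ is the expected loss of group $k$. Since $\E\xi_0=0$,
\[
\psi_k(0)=L^0(w_a),\qquad\psi_k'(0)=\frac{P_{kj}}8\,\E[\xi_1\cdots\xi_r\,\Theta'(hS)]=\frac{P_{kj}A}{8\tau}.
\]
Each outcome has conditional density at most $2/\tau$, and $v_k$ enters the prediction with coefficient $\pm\frac12$. By Lemma~\ref{lem:smoothing}, $\psi_k'$ is $(1/\tau)$-Lipschitz.

Choose $v_k=-P_{kj}A/(8\sqrt g)$ for $k\le g$, and set the other coordinates of $v$ to zero. Then $\|v\|\le\frac18$, so $w\in\W$, and
\[
\psi_k(v_k)-\psi_k(0)\le-\frac{P_{kj}^2A^2}{64\tau\sqrt g}+\frac{P_{kj}^2A^2}{128\tau g}\le-\frac{\gamma P_{kj}^2}{128\sqrt g}.
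\]
As $\E P_{kj}^2=\frac13$, we get $\E[L^0(w_a)-\min_\W L_j]\ge\eta/\sqrt g$. Together with \eqref{eq:split} and \eqref{eq:mirror}, this gives
\begin{equation}\label{eq:gain}
\E\Big[-\frac1g\sum_kP_{kj}D_k(\hat w_j)\Big]=\E\big[L^0(\hat w_j)-L_j(\hat w_j)\big]\ge\frac\eta{\sqrt g}-\E\big[L_j(\hat w_j)-\min_\W L_j\big].
\end{equation}

\medskip\noindent\textbf{Signal.} The decoder draws fresh $s,s'$. For each $j$ it forms $u$ and $v$ from $w=\hat w_j$ as above, and sets
\[
F_{kj}=-\frac{\chi_{a_j}(s,s')}{8\sqrt l}\Big(\Theta(u+\tfrac{v_k}2)-\Theta(u-\tfrac{v_k}2)\Big).
\]
Since $|F_{kj}|\le|v_k|/(8\sqrt l)$ and $\|v\|\le1$, we have $\|F\|_F\le\frac18$. The mean of $F_{kj}$ over $s,s'$ is $-D_k(\hat w_j)/\sqrt l$. Multiplying \eqref{eq:gain} by $g/\sqrt l$ and summing over $j$ proves (Signal).

\medskip\noindent\textbf{Hiding.} Fix a marked row $i$ in group $k$. Let $V$ be either $Z_i'$ or $|Z_i'|-\|F_k'\|$, so that $|V|\le4\sqrt l$. We build a distinguisher that receives pairs $(a_j,z_j)_{j\le l}$ and proceeds as follows.
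\begin{enumerate}
\item It draws $P$, all codewords, and all rows other than $i$ as in the instance, using the given sets $a_j$.
\item For row $i$ it draws only $s'$ and $\xi_0$. It sets $c_{ij}=b_{ij}\,\xi_0\,z_j\prod_{t\notin a_j}s'_t$ and draws $y_{ij}$ accordingly.
\item It runs the mechanism with $x_i=0$, runs the decoder, and computes $V$. It accepts with probability $\frac12+V/(8\sqrt l)$.
\end{enumerate}
If the pairs are LPN samples, this is exactly the experiment that defines $V$, with the LPN secret playing the role of $s$ in row $i$. The secret is never needed, because $x_i$ has been replaced by $0$.

If the pairs are uniform, the ciphertexts $c_{ij}$ are uniform signs independent of $P$, $a$, the codewords and the other rows. Given $P$, the codeword $b_i$ is then independent of $F'$. So, given $(P,F')$, the score has mean $0$ and variance at most $\|F'_k\|^2$. Both choices of $V$ therefore have expectation at most $0$.

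It remains to bound the size of the distinguisher. Each rounded outcome is drawn from one of $r+3$ fixed laws on a grid of $O(Mnd)$ points, and $\Theta$ is a Lipschitz function on $[-1,1]$. These can be hard-wired as tables, and all arithmetic can be done to precision $T^{-O(1)}$. This gives a circuit of size $T^{O(1)}$ whose acceptance probability is correct to within $1/(32n^2)$ in both cases. For large $C$, its advantage is at most $1/(16n^2)$. Hence in the real experiment $\E V\le8\sqrt l\cdot\frac1{8n^2}$, which is (Hiding).
\end{proof}

\subsection{Small $l$: An Unconditional Bound}
When $l\le d$, we place the codewords in the features instead.

\begin{theorem}\label{thm:small}
Let $\phi$ be any regression loss, let $l\le d$, and let $n$ and $d$ exceed a constant depending on $\kappa$. Every feature-DP mechanism, of any size, has risk
\[
\Omega\Big(\kappa^4\min\Big\{1,\frac{\sqrt{ld}}N,\frac{d^{1/4}}{\sqrt N}\Big\}\Big).
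\]
\end{theorem}
\begin{proof}
Take $J=d$, $g_0=l$ and $\eta=\kappa^2/72$ in \eqref{eq:params}. The slope of $u\mapsto\E\phi(u-y)$ at $0$ is at least $\kappa$ when $y$ is uniform on $[-1,0]$, and at most $-\kappa$ when $y$ is uniform on $[0,1]$. Mixing these laws gives laws $\nu_{+1}$ and $\nu_{-1}$, of density at most $1$, with slopes exactly $\kappa$ and $-\kappa$. Let $H\in\{\pm1\}^{l\times g}$ be a submatrix of a Hadamard matrix of order less than $2l$, so $\|H\|\le\sqrt{2l}$.

Only marked rows are active. Row $i$ of group $k$ has $x_i=b_i/\sqrt d$ and independent outcomes $y_{ij}\sim\nu_{H_{jk}}$. The decoder is $F_k=-\frac\kappa l\sum_jH_{jk}\hat w_j$, which has $\|F\|_F\le\|H\|\sqrt l/l\le\sqrt2$. The outcomes do not depend on the codewords. So $b_i$ is independent of $F'$ given $P$, and (Hiding) holds as in the uniform case above.

Let $q_j=\sum_kH_{jk}P_k\in\R^d$, and let $x$ be a fresh feature vector from a uniformly random group. Convexity and Lemma~\ref{lem:smoothing} give
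\begin{equation}\label{eq:taylor}
0\le L_j(w)-L_j(0)-\frac{\kappa}{g\sqrt d}\ip{q_j}w\le\E[\ip wx^2\mid P].
\end{equation}
A coordinate $q$ of $q_j$ has $\E q^2=g/3$ and $\E q^4\le3(g/3)^2$. By H\"older's inequality, $\sqrt g/3\le\E|q|\le\sqrt g$.

Consider $w=-\frac\kappa{12\sqrt d}\sign(q_j)\in\W$. Then $\E\frac{\kappa}{g\sqrt d}\ip{q_j}w\le-\kappa^2/(36\sqrt g)$. For a fresh codeword $b$ of group $k$, the $d$ signs $\sign(q_{jt})b_t$ are independent when we also average over $P$. By symmetry among the groups, each has mean $H_{jk}\E|q|/g$. Since $d\ge l\ge g$,
\[
\E\ip wx^2\le\frac{\kappa^2}{144}\Big(\frac1d+\frac1g\Big)\le\frac{\kappa^2}{72g}.
\]
The upper bound in \eqref{eq:taylor} now gives $\E[L_j(0)-\min_\W L_j]\ge\eta/\sqrt g$. The lower bound gives
\[
\ip FP=-\frac\kappa l\sum_j\ip{q_j}{\hat w_j}\ge\frac{g\sqrt d}l\sum_j\big(L_j(0)-L_j(\hat w_j)\big).
\]
Taking expectations proves (Signal), and \eqref{eq:generic} completes the proof.
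\end{proof}

\subsection{Losses That Have Witnesses}\label{sec:wit}
The following lemma is proved in Appendix~\ref{app:wit}.

\begin{lemma}\label{lem:wit}
\begin{enumerate}
\item[(i)] The absolute and quantile losses have an $(r,r^{-3/2}/80)$-witness for every $r\ge16$.
\item[(ii)] A Huber loss with threshold at most $M-1$ has an $(r,r^{-O(1)})$-witness for all large $r$.
\item[(iii)] A loss as in Theorem~\ref{thm:main}(c) has an $(r,r^{-O(1)})$-witness for infinitely many $r$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
If $l\le d$, Theorem~\ref{thm:small} gives risk $\Omega(R)$. Suppose $l>d$. For (b), let $r=\lceil(\log_2n)^{2/\nu}\rceil$. For (c), take $r$ from Lemma~\ref{lem:wit}(iii) and let $n=\lfloor2^{r^{\nu/2}}\rfloor$. In both cases $\mathrm{LPN}_r$ is $n^{\log_2n}$-hard, and there is an $(r,\gamma)$-witness with $r$ and $1/\gamma$ polylogarithmic in $n$. If $K$ is large enough, then $l>d\ge\log^Kn$ implies the hypotheses of Theorem~\ref{thm:large} with $T=n^{2C_0+1}$. That theorem gives risk $\Omega(\gamma^2R)\ge R/\log^Kn$.
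\end{proof}

Two variants follow from the same proof. First, suppose only that $\mathrm{LPN}_r$ is $r^C$-hard for every constant $C$ and all large $r$. Taking $r$ to be a small power of $n$ gives risk at least $n^{-\beta}R$ in (b), for any fixed $\beta>0$ and all $d\ge n^\beta$. Second, under full DP we may erase the outcomes of row $i$ along with its features. Then (Hiding) needs no assumption and $r$ can be a constant. So for these losses, and $n,d$ above a constant, $R$ is also the information-theoretic full-DP rate up to logarithms.

\subsection{Limitations}
The lower bound for large $l$ is conditional, and it is a worst-case statement. Real outcomes are not ciphertexts, and an efficient method may well profit from them under a statistical model. We report no experiments.

The lower bounds use the requirement, part of the definition of PRIMO, that outputs lie in $\W$. They also lose polylogarithmic factors, whose exponents depend on the loss and on $\nu$. Finally, Proposition~\ref{prop:smooth} shows that $C^\infty$ losses behave differently, but it does not identify their rate. We do not know whether the rate \eqref{eq:pmw} can be attained in polynomial time for a loss such as $\log\cosh z$.

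\appendix
\section{Appendix}
\subsection{Additional Related Work}\label{app:related}
\paragraph{Hardness of private data analysis.}
The link with traitor tracing is due to \cite{dnrrv}. The closest work to Theorem~\ref{thm:large} is \cite{ullman13}, which encrypts a fingerprinting code under one key per individual and asks counting queries that evaluate the decryption algorithm. As noted in \cite{ullman15}, this makes general convex minimization queries hard, but it says nothing about a fixed regression loss. The hardness result of \cite{uv} concerns simple queries but applies only to mechanisms that output synthetic data. Evidence of gaps for single estimation problems, including regression, comes from the connection with robustness \cite{gh,chen,adil}. Those gaps do not concern the number of outcomes. Dagan and Feldman~\cite{df} prove exponential sample lower bounds for convex linear models under non-interactive local privacy. Our mechanisms see the whole dataset.

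\paragraph{Ingredients of the lower bounds.}
The correlation between a threshold function and a parity was used in \cite{kkms} to relate agnostic learning of halfspaces to LPN. Definition~\ref{def:wit} adapts that idea to a general loss. Extracting linear information from released $M$-estimators goes back to \cite{krs}. Giving each group of individuals its own coordinate is standard in lower bounds for generalized linear models \cite{sstt,arora}.

\subsection{Lemmas}
The three facts below are standard.

\begin{lemma}\label{lem:dp}
Let $Z$ and $Z'$ be the same function, bounded by $B$ in absolute value, of the outputs of an $(\eps,\delta)$-DP mechanism on adjacent inputs, where $\eps\le1$. Then $\E Z\le\E Z'+2\eps\E|Z'|+2\delta B$. If the function is nonnegative, then $\E Z\le e^\eps\E Z'+\delta B$.
\end{lemma}
\begin{proof}
The second claim follows by integrating tail probabilities. Applied to positive and negative parts, it gives $\E Z_+\le e^\eps\E Z'_++\delta B$ and $\E Z_-\ge e^{-\eps}\E Z'_--\delta B$. Subtract, and use $1-e^{-\eps}\le e^\eps-1\le2\eps$.
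\end{proof}

\begin{lemma}\label{lem:uc}
Let $\hat L$ be the average loss on $n_0$ independent rows, and let $L=\E\hat L$. Every $\hat w\in\W$, however it depends on the rows, satisfies
\[
\E[L(\hat w)-\min_\W L]\le\E[\hat L(\hat w)-\min_\W\hat L]+2/\sqrt{n_0}.
\]
\end{lemma}
\begin{proof}
Symmetrization and contraction give $\E\sup_\W(L-\hat L)\le\frac2{n_0}\E\|\sum_i\xi_ix_i\|\le2/\sqrt{n_0}$, where the $\xi_i$ are independent uniform signs. Also $\E\min_\W\hat L\le\min_\W L$.
\end{proof}

\begin{lemma}\label{lem:smoothing}
If $y$ is bounded and has density at most $B$, then $u\mapsto\E\phi(u-y)$ has a $2B$-Lipschitz derivative.
\end{lemma}
\begin{proof}
The derivative is $\E\phi'(u-y)$, and $\phi'$ is nondecreasing with values in $[-1,1]$. Over a step $\Delta>0$, the derivative increases by at most $B\int_\R(\phi'(z+\Delta)-\phi'(z))\,dz\le2B\Delta$.
\end{proof}

\subsection{Proofs from Subsection~\ref{sec:wit}}\label{app:wit}
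\begin{proof}[Proof of Lemma~\ref{lem:wit}(i)]
Let $\phi(z)=|z|$ and $h=1/(8r)$. For $0\le k<r$ and $t$ in the cell $(h(2k-r),h(2k+2-r))$, we have $\phi'(hS-t)=-1$ exactly when at most $k$ of the signs are positive. So
\[
G(t)=-2^{1-r}\sum_{i\le k}(-1)^{r-i}\binom ri=(-1)^{r+k+1}\,2^{1-r}\binom{r-1}k .
\]
Thus $G$ alternates in sign from cell to cell, and $|G|=\Pr[\mathrm{Bin}(r-1,\frac12)=k]$ on cell $k$.

Let $I$ consist of $2\lceil\sqrt r\rceil$ consecutive cells, including all those with $|k-\frac{r-1}2|<\sqrt r$, and let $\theta=\sign G$. Then $I\subseteq[-\frac18,\frac18]$, $\int_I\theta=0$ and $\tau\le5h\sqrt r$. Chebyshev's inequality gives $A\ge2h\cdot\frac34$. Hence $A^2/\tau\ge r^{-3/2}/20$. For a quantile loss, $G$ is halved.
\end{proof}

Parts (ii) and (iii) follow from a Fourier criterion.

\begin{lemma}\label{lem:fourier}
Fix $z_0$ with $|z_0|\le M-1$, a real $C^\infty$ function $\varrho$ supported in $[z_0-\frac14,z_0+\frac14]$, and an integer $K\ge1$. Suppose $\omega$ is sufficiently large and
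\[
\Big|\int\varrho(z)\phi'(z)e^{\mathrm i\omega z}\,dz\Big|\ge\omega^{-K}.
\]
Then $\phi$ has a $(\lfloor\sqrt\omega\rfloor,\Omega(\omega^{-2K}))$-witness. The constants depend only on $\varrho$ and $K$.
\end{lemma}
\begin{proof}
Let $r=\lfloor\sqrt\omega\rfloor$, $h=\pi/(2\omega)$ and $I=[-z_0-\frac12,-z_0+\frac12]$. Then $hr=O(\omega^{-1/2})$, which is at most $\frac18$ for large $\omega$. Since $e^{\mathrm i\pi\xi/2}=\mathrm i\xi$ for $\xi=\pm1$, we have $\xi_1\cdots\xi_r=\mathrm i^{-r}e^{\mathrm i\omega hS}$.

Define $\mathcal T\psi(z)=\E\psi(z-hS)$. For smooth $\psi$ supported in $-I$, put $\vartheta(t)=\psi(-t)e^{-\mathrm i\omega t}$. The substitution $z=hS-t$ gives
\begin{equation}\label{eq:four}
\int_I\vartheta(t)G(t)\,dt=\mathrm i^{-r}\int\mathcal T\psi(z)\,\phi'(z)e^{\mathrm i\omega z}\,dz .
\end{equation}
We choose $\psi$ so that $\mathcal T\psi$ is very close to $\varrho$. With $Q=2K+2$, let
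\[
\psi=\sum_{q=0}^{Q-1}(\mathrm{Id}-\mathcal T)^q\varrho,\qquad\text{so that}\qquad\mathcal T\psi=\varrho-(\mathrm{Id}-\mathcal T)^Q\varrho .
\]
Each application of $\mathcal T$ widens the support by at most $hr$ on each side. So $\psi$ and $\mathcal T\psi$ are supported inside $-I$ for large $\omega$. The operator $\mathcal T$ commutes with differentiation, and $\|(\mathrm{Id}-\mathcal T)f\|_\infty\le hr\|f'\|_\infty$. Therefore
\[
\|\mathcal T\psi-\varrho\|_\infty\le(hr)^Q\|\varrho^{(Q)}\|_\infty=O(\omega^{-K-1}),
\]
and \eqref{eq:four} has modulus at least $\omega^{-K}/2$.

For every $p\ge0$ we have $\|\psi^{(p)}\|_\infty\le2^Q\|\varrho^{(p)}\|_\infty$. So $\vartheta$ is bounded uniformly in $\omega$, and integration by parts shows that its mean $\bar\vartheta=\int_I\vartheta$ is $O(\omega^{-K-1})$. Since $|G|\le1$, we obtain $|\int_I(\vartheta-\bar\vartheta)G|\ge\omega^{-K}/4$. Either the real or the imaginary part of $\vartheta-\bar\vartheta$, divided by a constant, is a valid $\theta$ with $|A|=\Omega(\omega^{-K})$. Here $\tau=1$.
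\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wit}(ii) and (iii)]
Take $\varrho$ equal to $1$ near $z_0$. For (ii), let $z_0$ be the threshold and keep $-z_0$ outside the support of $\varrho$. Then $\varrho\phi'$ is continuous and piecewise smooth, and its derivative has a single jump, of size $1/z_0$. Integration by parts shows that its Fourier transform has modulus $\omega^{-2}/z_0+O(\omega^{-3})$. Apply Lemma~\ref{lem:fourier} with $K=3$ and $\omega=r^2$.

For (iii), suppose the Fourier transform of $\varrho\phi'$ decayed faster than every power of $\omega$. Then $\varrho\phi'$ would agree almost everywhere with a $C^\infty$ function, and $\phi$ would be $C^\infty$ near $z_0$. So for some $K$ the transform has modulus at least $|\omega|^{-K}$ at arbitrarily large $|\omega|$. As $\varrho\phi'$ is real, we may take $\omega>0$, and Lemma~\ref{lem:fourier} applies.
\end{proof}

\subsection{Smooth Losses}\label{app:smooth}
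\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
As in \cite{zmw}, we estimate the gradient of a polynomial approximation from independent noisy copies of the features. Let $k=\lceil\sqrt{\log n}\rceil$. By Jackson's theorem, a polynomial $q$ of degree at most $k-2$ approximates $\phi''$ on $[-M-1,M+1]$ within $\Delta$, where $\Delta=o(k^{-K})$ for every $K$. Integrating $q+\Delta$ twice gives a polynomial $Q$ that is convex and within $O(\Delta)$ of $\phi$ on that interval. It depends only on $\phi$, $M$ and $n$, and is built into the mechanism. Write $Q(u-y)=\sum_{p\le k}\beta_p(y)u^p$. This polynomial in $u$ is bounded by a constant on $[-1,1]$, so $|\beta_p(y)|\le2^{O(k)}$.

Draw $n$ row indices uniformly and independently. If some index occurs more than $\log n$ times, output $0$. This event has probability $n^{-\omega(1)}$ and does not depend on the data. Otherwise, for each draw $i$, release $k$ fresh copies $\tilde x^{(1)},\dots,\tilde x^{(k)}$ of $x_i+\mathcal N(0,\sigma^2I_d)$, with $\sigma=2c_{\eps,\delta}\sqrt{k\log n}$. This is feature-DP by Lemma~\ref{lem:gauss}.

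For outcome $j$ and $w\in\W$, one draw yields the vector
\[
\sum_{p=1}^kp\,\beta_p(y_{ij})\Big(\prod_{t<p}\ip w{\tilde x^{(t)}}\Big)\tilde x^{(p)} .
\]
Ignoring the abort event, this is an unbiased estimate of the gradient of the convex function $\frac1n\sum_iQ(\ip w{x_i}-y_{ij})$. Its second moment is at most $d(2+\sigma)^{O(k)}=d\,n^{o(1)}$. For each $j$, run averaged projected stochastic gradient descent over the $n$ draws. This uses only the released copies and the public outcomes. The expected excess in $f_j$ is $O(\Delta)+n^{o(1)}\sqrt{d/n}+n^{-\omega(1)}$, which is $o(\log^{-K}n)$ for every $K$.
\end{proof}

\end{document}
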